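# A Bare Majority Suffices: Learning Linear Rewards on Gaussian Features Despite an Arbitrary Corrupted Region

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from human feedback (RLHF), the reward model may be wrong on a whole region of responses. Robust methods treat the affected comparisons as corrupted labels, and an $\varepsilon$ fraction of corrupted labels forces an error of order $\varepsilon$. We show that a corrupted region can be far less harmful when the two compared responses are drawn independently given the prompt.

Suppose the features are standard Gaussian in $\mathbb R^d$ and annotators choose the response of higher, possibly noisy, utility. Suppose this utility is within $\eta$ of a unit-norm linear function on a $1/2+\gamma$ fraction of responses, and arbitrary elsewhere. For fixed $\gamma>0$ and given $\eta$, we recover the linear function to accuracy $O(\eta)$ in polynomial time from $d^{O(1)}/\eta$ comparisons, with constants and exponent depending on $\gamma$. For noiseless annotators and a reward that is exactly linear off the region, the error tends to zero although almost three quarters of the labels may be wrong. The threshold $1/2$ and the dependence on $\eta$ are optimal.

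For regions of small constant mass under Bradley–Terry noise of known temperature, we also give a linear-time method with a nearly optimal corruption term. For general reward classes and a known sampling law, we give an inefficient estimator whose error, beyond the rate for clean data, is confined to per-response terms of total mass $O(\varepsilon)$.

## 1 Introduction

Aligning an AI system with human preferences usually begins by fitting a reward model to pairwise comparisons [5]. The model rarely describes the annotators everywhere. The true reward may be non-smooth in some region, or annotators may systematically misjudge a certain kind of response. Fitting that region then distorts the reward on all other responses.

Bukharin et al. [3] proposed $R^3M$, which adds an $\ell_1$-penalized perturbation to each comparison. Their error bound vanishes when $o(n)$ of the $n$ labels are corrupted. In their closing discussion they ask for more: they suggest that treating a non-smooth region as a set of outliers protects the reward on the remaining responses. A region of fixed mass affects a linear number of labels, so their theorem does not give consistency here. Nor can any theorem that only counts corrupted labels, because flipping an $\varepsilon$ fraction of them can rotate a linear reward by an angle of order $\varepsilon$ without detection.

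We overcome this barrier by using the structure of a region. To rotate the reward undetectably, an adversary must control the pairs that are nearly tied. Every response takes part in near-ties, so a set of responses cannot be concentrated on those pairs. Our results are as follows.

- **A sharp threshold (Theorem 4.3).** With Gaussian features, a reward that is linear on any fixed majority of the responses can be learned in polynomial time, to an accuracy proportional to the annotators' noise. Nothing is assumed about the shape of the remaining region or the reward on it.
- **A fast method (Theorem 4.6).** With Gaussian features, a small region and a known inverse temperature $\beta\ge1$, one pass over the data gives a corruption term $O(\varepsilon\sqrt{\log(1/\varepsilon)}/\beta)$. In contrast, the population solution of $R^3M$ can have error of order $\varepsilon$ even at $\beta=\infty$ (Proposition 4.8).
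- **General classes (Theorem 4.7).** For any reward class of finite entropy and any known sampling law, the effect of the region can be confined to individual responses. With noiseless labels and no ties, the clean rate holds outside a set of mass $O(\varepsilon)$.

An example shows the difficulty. Let the reward be $\langle\theta,x\rangle$, except on the $\varepsilon$ fraction of responses with largest $|\langle\theta,x\rangle|$, where it is $-\langle\theta,x\rangle$. Every noiseless comparison that touches this region is reversed. At $\varepsilon=0.49$ about $74\%$ of the labels are wrong, and $-\theta$ fits the data much better than $\theta$. Our algorithm still converges to $\theta$, although it sees each response in only one comparison.

## 2 Related works

**Robust reward modeling.** Existing guarantees cover random flips [4], sparse perturbations [3], adversarially modified samples [14] and Huber contamination [17]. Under adversarial corruption their error bounds have a term at least linear in the corrupted fraction. Recent work also studies defenses against budgeted flips [18]. We know of no guarantee in this literature that exploits corruption attached to responses. The distinction resembles that between node and edge corruption in graph estimation [1].

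**Robust classification.** A linear reward defines a halfspace on feature differences. Adversarial label noise permits error $O(\varepsilon)$ [2], and Massart noise permits vanishing error [9]. The example above is not Massart noise, since most labels are wrong. We use margin-based localization from [2], in the Gaussian rejection-sampling form of [8], and the influential-subspace technique of [7].

**Robust regression.** With real-valued responses, repeated medians [16] and least median of squares [15] have breakdown point $1/2$. For Gaussian designs, $\ell_1$ regression tolerates a fraction of about $0.239$ [10]. See [6] for recent results on contaminated responses. These methods observe the responses themselves, whereas we observe one bit for each disjoint pair. Comparing at many scales is familiar from monotonicity testing [11], and our estimator for general classes follows the minimum-distance method of Yatracos [19]. The main new ingredient is the rank inequality of Lemma 6.1.

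## 3 Reward learning with a corrupted region

We first describe the model, then the method for linear rewards, and finally the estimator for general classes.

### 3.1 Corrupted regions

A prompt $s$ is drawn, and two responses $a,a'$ are drawn independently from $\pi_{\rm ref}(\cdot\mid s)$. Write $z=(s,a)$ and $z'=(s,a')$, and let $\mu$ be the law of $z$. The label is $y=1$ if $z$ is preferred and $y=-1$ otherwise. We observe $n$ independent copies of $(z,z',y)$. Independently sampled trajectory segments are the case of a single prompt.

Let $\sigma$ be the sigmoid and $\beta\in(0,\infty]$ the inverse temperature. A *corrupted region* for a reward $f^*$ is a measurable set $E$ with $\mu(E)\le\varepsilon$ such that

$$
\mathbb P(y=1\mid z,z')=\sigma\big(\beta(f^*(z)-f^*(z'))\big)\qquad\text{whenever } z,z'\notin E. \tag{1}
$$

At $\beta=\infty$ the higher reward wins, and ties are decided by a fair coin. We consider two versions.

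- **Corrupted reward.** All labels follow the Bradley–Terry model for a reward $r^*$ that equals $f^*$ off $E$ and is arbitrary on $E$. Equivalently, $y=\operatorname{sign}(U-U')$ with utilities $U=r^*(z)+G/\beta$ and $U'=r^*(z')+G'/\beta$, where $G,G'$ are independent standard Gumbel variables. This is the scenario discussed in [3].
- **Arbitrary labels.** Only (1) is assumed.

**Remark 3.1.** The region is unknown, may depend on $f^*$, and need not have any regularity. It is fixed before the pairs are drawn.

### 3.2 Method

Let $x,x'\in\mathbb R^d$ be the features of $z,z'$. Suppose the target is $\langle\theta,x\rangle$ with $\|\theta\|=1$, and we have a unit vector $u$ within distance $h$ of $\theta$. Put

$$
A=I-(1-h)uu^\top .
$$

We keep only pairs that are tied under $u$ up to about $h$, and stretch their features by $A^{-1}$. The target direction becomes $\tilde\theta=A\theta/\|A\theta\|$. From a coarse estimate $w$ of $\tilde\theta$ we form

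$$
u^+=A^{-1}w/\|A^{-1}w\|. \tag{2}
$$

We then halve $h$ and repeat on fresh data. The first stage has $h=1$ and $A=I$.

For a small region, both steps are simple. With $X=(x-x')/\sqrt2$, keep a pair with probability

$$
\exp\big(-(h^{-2}-1)\langle u,X\rangle^2/2\big), \tag{3}
$$

and let $w$ be the average of $yA^{-1}X$ over the kept pairs.

### 3.3 Reaching one half

Near $\varepsilon=1/2$, both steps must change. We replace (3) by a filter that almost preserves the law of each response and keeps the two responses conditionally independent. We replace the average by a tournament between candidate directions. Two candidates are tested on pairs that are nearly tied under both of them. A corrupted response cannot be both worse than its lower neighbor and better than its upper neighbor. Its two comparisons with uncorrupted neighbors therefore make no net contribution against the correct candidate. Section 6 gives the construction.

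### 3.4 Extension to general reward classes

For a reward $f$, write $p_f(z,z')=\sigma(\beta(f(z)-f(z')))$. For $M>0$, define a seminorm on integrable functions of a pair by

$$
\|D\|_M=\inf_{q\ge0}\Big\{\mathbb E\,q(z)+M\,\mathbb E\big(|D(z,z')|-q(z)-q(z')\big)_+\Big\}.
$$

It is monotone in $|D|$ and at most $M\,\mathbb E|D|$. By the Hahn–Banach theorem, each $D$ has a *test* $T$ satisfying

$$
|T|\le M,\qquad \mathbb E[TD]=\|D\|_M,\qquad \mathbb E|TD'|\le\|D'\|_M\quad\text{for all }D'. \tag{4}
$$

The last property follows by applying the dominated functional to $\operatorname{sign}(T)|D'|$. Given a finite set $\mathcal N$ of rewards, let $\mathcal T$ contain one test for each $p_f-p_g$ with $f,g\in\mathcal N$. With $Y=(1+y)/2$ and $\mathbb E_n$ the sample mean, define

$$
\hat f\in\arg\min_{f\in\mathcal N}\ \max_{T\in\mathcal T}\ \big|\mathbb E_n[T\,(Y-p_f)]\big|. \tag{5}
$$

## 4 Theoretical analysis

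Our main theorem uses two assumptions.

**Assumption 4.1.** Given $s$, the feature vector is $x\sim N(0,I_d)$, with $d\ge2$.

**Assumption 4.2.** There are unobserved utilities $U,U'$ such that $(x,U)$ and $(x',U')$ are i.i.d. given $s$, and $y=\operatorname{sign}(U-U')$. Ties are decided by a fair coin.

Call a unit vector $\theta$ an *$(\eta,p)$-fit* if, for some function $b$ of the prompt,

$$
\mathbb P\big(|U-b(s)-\langle\theta,x\rangle|\le\eta\big)\ge p .
$$

**Theorem 4.3.** *For every $\gamma\in(0,1/10]$ there are a constant $C=C(\gamma)$ and an algorithm with the following property. Suppose Assumptions 4.1 and 4.2 hold and $\theta$ is an $(\eta,\frac12+\gamma)$-fit. Given $\eta,\zeta\in(0,1)$ and*

$$
n\ge C\,d^{C}\,\eta^{-1}\log(2/\zeta)
$$

*comparisons, the algorithm uses at most $Cd^Cn$ arithmetic operations and returns $\hat\theta$ such that*

$$
\|\hat\theta-\theta\|\le C\eta
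$$

*with probability at least $1-\zeta$.*

The proof is in Section 6.

**Remark 4.4.** Consider a corrupted reward with $f^*=b(s)+\langle\theta,x\rangle$ and $\varepsilon\le1/2-2\gamma$. Since $\mathbb P(|G|>\log(2/\gamma))\le\gamma$, the theorem applies for every $\eta\ge\beta^{-1}\log(2/\gamma)$. The error is thus $O_\gamma(1/\beta)$ with enough data, and tends to zero when $\beta=\infty$. The estimate also identifies outliers: $\hat\theta$ and $\theta$ order all but an $O_\gamma(\eta)$ fraction of pairs in the same way, so they contradict almost the same labels.

**Remark 4.5.** The theorem is sharp in three respects.

- A majority is necessary. If $U=|\langle\theta,x\rangle|$, both $\theta$ and $-\theta$ are $(0,\frac12)$-fits.
- Error of order $\eta$ is necessary. If $U=\langle\theta,x\rangle$, every unit vector within $\eta$ of $\theta$ is an $(\eta,0.68)$-fit.
- Order $1/\eta$ comparisons are necessary as $\eta\to0$. Two noiseless linear rewards at distance $3C\eta$ disagree on only an $O(C\eta)$ fraction of pairs.

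For a small region, the labels touching it may be arbitrary, and the sample size becomes linear in $d$.

**Theorem 4.6.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds. Suppose Assumption 4.1 and (1) hold with $f^*=b(s)+\langle\theta,x\rangle$, $\|\theta\|=1$, $\varepsilon\le\varepsilon_0$ and a known $\beta\in[1,\infty]$. Let $\bar d=d+\log(1/\zeta)$. With the schedule in Appendix B, the method (2)–(3) uses $O(nd)$ operations, and with probability at least $1-\zeta$,*

$$
\|\hat\theta-\theta\|\le C\left(\frac{\varepsilon\sqrt{\log(1/\varepsilon)}}{\beta}+\sqrt{\frac{\bar d}{n\beta}}+\frac{\bar d}{n}\right).
$$

The last two terms are, up to logarithms, the optimal rate for clean data [13]. The next result needs neither linearity nor Gaussian features, and allows unbounded rewards.

**Theorem 4.7.** *Suppose (1) holds with $\varepsilon>0$, and the law of $(z,z')$ is known. Suppose $|\mathcal N|\le e^k$ and some $f_0\in\mathcal N$ has $\mathbb E|p_{f_0}-p_{f^*}|\le k/n$. Let $\nu\ge\mathbb E[p_{f^*}(1-p_{f^*})]$, and put*

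$$
\bar k=1+k+\log(1/\zeta),\qquad \rho=\sqrt{\nu\bar k/n}+\bar k/n .
$$

*Use (5) with $M=\varepsilon/\rho$. With probability at least $1-\zeta$ there are functions $q,R\ge0$ such that*

$$
|p_{\hat f}-p_{f^*}|(z,z')\le q(z)+q(z')+R(z,z'),\qquad \mathbb E\,q\le C\varepsilon,\qquad \mathbb E\,R\le C\rho ,
$$

*where $C$ is an absolute constant.*

If the reward differences of a class containing $f^*$ have pseudo-dimension $k_0$, one can take $k=O(k_0\log n)$ [12]. Suppose also that $\beta=\infty$ and $f^*$ has no ties, so that $\nu=0$. The set $B=\{q\ge1/8\}$ then has mass $O(\varepsilon)$, and a pair avoids $B$ yet is misordered with probability only $O(\bar k/n)$.

Finally, we compare these bounds with what is possible for corrupted labels and with $R^3M$.

**Proposition 4.8.** *Consider unit-norm linear rewards under Assumption 4.1, with $0<\varepsilon\le1/2$ and $\beta\in[1,\infty]$. There are absolute constants $c,C>0$ such that:*

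1. *If an adversary may flip labels after seeing them, with total flip probability $\varepsilon$, then for every $n$, every estimator has error at least $c\varepsilon$ with probability at least $1/2$ on some instance.*
2. *For a region with arbitrary labels and every $n$, every estimator has error at least $\varepsilon/\beta$ with probability at least $1/3$ on some instance.*
3. *Let $r^*=\langle\theta,x\rangle+\mathbf 1\{\langle v,x\rangle>t_\varepsilon\}$, where $v\perp\theta$ is a unit vector and the indicated region has mass $\varepsilon$. For every $\lambda\in(0,1]$, every nonzero stationary point $w$ of the population $R^3M$ objective*
$$
\mathbb E\min_{\delta\in\mathbb R}\big\{-\log\sigma(y\langle w,x-x'\rangle+\delta)+\lambda|\delta|\big\}
$$
*satisfies $\big\|w/\|w\|-\theta\big\|\ge c\varepsilon-C/\beta$.*

The case $\lambda=1$ is ordinary cross-entropy. Theorems 4.6 and 4.7 and Proposition 4.8 are proved in Appendices B–D.

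## 5 Discussions

**Which comparisons to keep.** The filtering baseline in [3] retains pairs with a large learned reward difference. For a corrupted region our analysis favors the near-ties. They determine the reward most precisely, and the region is not much more common among them than in the whole dataset.

**The role of transitivity.** Theorem 4.3 needs the corrupted labels to come from utilities. Suppose instead that each response is secretly corrupted with probability $1-1/\sqrt2\approx0.29$, and every affected label is reversed. Then the labels are fair coins given the features.

**Limitations.** The efficient algorithms need Gaussian features and a value of $\eta$ or $\beta$. The constant $C(\gamma)$ grows very quickly as $\gamma\to0$, so Theorem 4.3 does not give a practical method near one half. The estimator (5) is not efficient. All our upper bounds rely on the two responses being drawn independently given the prompt. We have not run experiments.

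## 6 Proof of Main Theorem

We state five lemmas and then combine them. Their proofs are in Appendix A. Throughout, $\operatorname{sign}(0)=0$.

The first lemma gives a statistic of one comparison whose mean is positive whenever a sufficient majority of responses is correctly ordered.

**Lemma 6.1.** *For every $\gamma\in(0,1)$ there are $\eta_0>0$ and a bounded function $\Psi$ on $\mathbb R^2$, with $\Psi(-t,-t')=-\Psi(t,t')$ almost everywhere, such that the following holds. If $(t,U)$ and $(t',U')$ are i.i.d. with $t\sim N(0,1)$, then for all $b\in\mathbb R$ and $\lambda>0$,*

$$
\mathbb E[\Psi(t,t')\operatorname{sign}(U-U')]\ge2\,\mathbb P(|U-b-\lambda t|\le\lambda\eta_0)-1-\gamma .
$$

This yields a test between a direction and its reflection. For a function $W$ on $\mathbb R^4$ and orthonormal vectors $e,v$, write

$$
W_{e,v}=W(\langle e,x\rangle,\langle e,x'\rangle,\langle v,x\rangle,\langle v,x'\rangle).
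$$

In the next three lemmas, Assumptions 4.1 and 4.2 are in force.

**Lemma 6.2.** *For $\gamma,\delta\in(0,1/2)$ there are $\eta_1>0$ and a bounded $W$, depending only on $\gamma$ and $\delta$, such that $W_{e,-v}=-W_{e,v}$ almost surely and the following holds. If $\theta=ce+\lambda v$ is an $(\eta_1,\frac12+\gamma)$-fit with $\lambda\ge\delta$, then $\mathbb E[yW_{e,v}]\ge\gamma$.*

We use this test twice: to locate a subspace of constant dimension near $\theta$, and to select a direction in it.

**Lemma 6.3.** *For $\gamma\in(0,1/2)$ there are $\eta_*\in(0,1)$ and $C$, depending only on $\gamma$, such that the following holds. If $\theta$ is an $(\eta_*,\frac12+\gamma)$-fit, then $m=Cd^C\log(2/\zeta)$ comparisons and $Cd^Cm$ operations suffice to find $w$ with $\|w-\theta\|\le1/12$, with probability at least $1-\zeta$.*

The last two lemmas justify the localization. Let $u$ be a unit vector, let $0<h\le1/2$, and define $A$ and $\tilde\theta$ as in Section 3.2.

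**Lemma 6.4.** *Suppose $\theta$ is an $(\eta,\frac12+\gamma)$-fit. There is a filter that keeps each comparison with probability at least $c(\gamma)h$ and transforms its features in $O(d)$ operations. The resulting data satisfy Assumptions 4.1 and 4.2, and $\tilde\theta$ is an $(\eta/h,\frac12+\frac\gamma2)$-fit for them.*

**Lemma 6.5.** *If $\|u-\theta\|\le h$ and a positive multiple of $w$ is within $\delta\le1/12$ of $\tilde\theta$, then the update (2) satisfies $\|u^+-\theta\|\le6h\delta$.*

We now prove Theorem 4.3. Take $\eta_*$ from Lemma 6.3 with margin $\gamma/2$. If $\eta>\eta_*$, any unit vector has error at most $2\eta/\eta_*$. Otherwise, let $J\ge0$ be the largest integer with $2^J\eta\le\eta_*$, and put $\zeta_j=2^{j-J-2}\zeta$.

At stage $0$, apply Lemma 6.3 to the original data and normalize the output. The error is at most $1/6$.

At stage $j=1,\dots,J$, assume the current error is at most $h=2^{-j}$, and apply Lemma 6.4 to fresh data. Since $\eta/h\le\eta_*$, Lemma 6.3 estimates $\tilde\theta$ within $1/12$. By Lemma 6.5 the new error is at most $h/2$. The final error is therefore at most $2^{-J-1}<\eta/\eta_*$.

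Run stage $j$ with failure probability $\zeta_j$. By the Chernoff bound, $O_\gamma(2^jd^C\log(2/\zeta_j))$ comparisons supply enough kept pairs, except with probability $\zeta_j$. The total failure probability is at most $2\sum_j\zeta_j\le\zeta$. The total number of comparisons is

$$
O_\gamma\Big(d^C\sum_{j=0}^J2^j\big(\log(2/\zeta)+J-j+2\big)\Big)=O_\gamma\big(d^C\eta^{-1}\log(2/\zeta)\big).
$$

The operation count follows from Lemmas 6.3 and 6.4. ∎

## A Proofs of the lemmas

### A.1 Proof of Lemma 6.1

Replacing $U$ by $(U-b)/\lambda$, we may assume $b=0$ and $\lambda=1$. Put $m=\lceil9/\gamma\rceil$, $J=m^2$ and $\eta_0=m^{-J-1}$.

At level $j$, divide $\mathbb R$ into $N=m^j$ intervals $I_1<\dots<I_N$ of equal Gaussian mass. These partitions are nested and symmetric about zero. Define $\Psi_j(t,t')$ to be $N/2$ if $t\in I_{k+1}$ and $t'\in I_k$ for some $k$. Define it to be $-N/2$ in the reversed case, and $0$ otherwise. Let $\Psi=J^{-1}\sum_{j=1}^J\Psi_j$. This function is bounded and odd.

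At level $j$, let $(t_k,U_k)$ be independent draws of $(t,U)$ conditioned on $t\in I_k$. Then

$$
S_j:=\mathbb E[\Psi_j\operatorname{sign}(U-U')]=\frac1N\sum_{k<N}\mathbb E\operatorname{sign}(U_{k+1}-U_k).
$$

Call $(t,U)$ *good* if $|U-t|\le\eta_0$ and $t$ is farther than $\eta_0$ from every endpoint at level $J$. Then

$$
\mathbb P(\text{good})\ge\mathbb P(|U-t|\le\eta_0)-1/m .
$$

For a good draw, $U$ lies in the same interval as $t$ at every level. Let $g_k=\mathbb P(\text{good}\mid t\in I_k)$.

Consider the comparison of draws $k$ and $k+1$. The cases in which both are good or both are bad contribute together at least

$$
g_kg_{k+1}-(1-g_k)(1-g_{k+1})=g_k+g_{k+1}-1 .
$$

Group the remaining cases by their bad draw. Suppose draw $k$ is bad with value $U_k=w$, and $1<k<N$. Its comparisons with good neighbors contribute $g_{k-1}\alpha+g_{k+1}\alpha'$, where

$$
\alpha=\mathbb E[\operatorname{sign}(w-U_{k-1})\mid k-1\text{ good}],\qquad
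\alpha'=\mathbb E[\operatorname{sign}(U_{k+1}-w)\mid k+1\text{ good}].
$$

Good neighbors satisfy $U_{k-1}<U_{k+1}$, so $\alpha+\alpha'\ge0$. The contribution is therefore at least $-|g_{k+1}-g_{k-1}|$. This bound is immediate if either probability is zero. Each of the two end draws contributes at least $-1$. Summing gives

$$
S_j\ge2\,\mathbb P(\text{good})-1-\frac3N-2V_j,\qquad V_j=\frac1N\sum_{k<N}|g_{k+1}-g_k|.
$$

It remains to show that $V_j$ is small on average over levels. Let $M_j$ be the conditional probability of being good given the level-$j$ interval of $t$, with $M_0=\mathbb P(\text{good})$. Fewer than $N/m$ adjacent pairs of intervals have different parents. For the other pairs, compare both values with that of their parent. This gives

$$
V_j\le1/m+2\,\mathbb E|M_j-M_{j-1}|.
$$

Since $M_j$ is a martingale in $[0,1]$, we have $\sum_j\mathbb E(M_j-M_{j-1})^2\le1/4$. By Cauchy–Schwarz,

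$$
J^{-1}\sum_jV_j\le1/m+J^{-1/2}=2/m .
$$

Hence $J^{-1}\sum_jS_j\ge2\,\mathbb P(|U-t|\le\eta_0)-1-9/m$. ∎

### A.2 Proof of Lemma 6.2

Take $\Psi$ and $\eta_0$ from Lemma 6.1 with $\gamma/2$, and put $\eta_1=\delta\eta_0/2$. Divide $\mathbb R$ into $Q$ intervals of equal Gaussian mass. Choose $Q$ so large that the intervals longer than $\eta_1$ have total mass at most $\gamma/4$. Define

$$
W_{e,v}=Q\,\mathbf 1\{\langle e,x\rangle\text{ and }\langle e,x'\rangle\text{ lie in the same interval}\}\,\Psi(\langle v,x\rangle,\langle v,x'\rangle).
$$

This is bounded and odd in $v$.

Condition on $s$ and on both $e$-coordinates lying in a given interval, an event of conditional probability $Q^{-2}$. The two responses remain i.i.d., and their $v$-coordinates remain standard Gaussian. If the interval has length at most $\eta_1$ and left endpoint $t_0$, then

$$
|U-b(s)-\langle\theta,x\rangle|\le\eta_1\quad\Longrightarrow\quad|U-b(s)-ct_0-\lambda\langle v,x\rangle|\le2\eta_1\le\lambda\eta_0 .
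$$

Apply Lemma 6.1 conditionally, and average over $s$ and the $Q$ intervals. We obtain

$$
\mathbb E[yW_{e,v}]\ge2\big(\tfrac12+\gamma-\tfrac\gamma4\big)-1-\tfrac\gamma2=\gamma .\qquad∎
$$

### A.3 Proof of Lemma 6.3

**Constants.** Put $\delta_0=1/200$, and let $(\eta',W')$ be given by Lemma 6.2 for $(\gamma/2,\delta_0)$. Choose $\tau\ge1$ with $\mathbb P(|N(0,1)|>\tau)\le\gamma/2$, and set

$$
\delta=\tfrac13\min\{\delta_0,\ \eta'/(2\tau)\}.
$$

Let $(\eta'',W)$ be given by Lemma 6.2 for $(\gamma,\delta)$, and put $\eta_*=\min\{\eta'/2,\eta''\}$. Then every unit vector within $3\delta$ of $\theta$ is an $(\eta',\frac12+\frac\gamma2)$-fit.

**Finding a subspace.** Inner products and norms of functions are taken under the standard Gaussian law of $(x,x')$. Let $H=1+\sup|W|$. Choose $D$ so that the Hermite expansion of $W$ beyond total degree $D$ has norm at most $\gamma/4$. By rotation invariance, the same holds for every $W_{e,v}$ in every dimension.

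Let $K=\mathbb E[y\mid x,x']$, and let $K_{\le D}$ be its part of degree at most $D$. This part has at most $(2d+1)^D$ coefficients in the orthonormal Hermite basis. Each is the mean of an observable with second moment $1$. By Markov's inequality, $O_\gamma(d^D)$ comparisons give a polynomial $P$ of degree at most $D$ such that

$$
\|P-K_{\le D}\|\le\gamma/(4H)
$$

with probability at least $0.99$. In particular $\|P\|\le2$. From the coefficients of $P$, compute

$$
\Gamma=\mathbb E\big[\nabla_xP\,\nabla_xP^\top+\nabla_{x'}P\,\nabla_{x'}P^\top\big].
$$

The Hermite expansion gives $\operatorname{tr}\Gamma\le D\|P\|^2\le4D$.

Let $v$ be any unit vector with $\langle\theta,v\rangle\ge\delta$. Choose a unit vector $e\perp v$ with $\theta\in\operatorname{span}(e,v)$. Lemma 6.2 gives $\langle K,W_{e,v}\rangle\ge\gamma$. Truncation and estimation each cost at most $\gamma/4$, so $\langle P,W_{e,v}\rangle\ge\gamma/2$.

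Being odd in $v$, the function $W_{e,v}$ has conditional mean zero given the components of $x,x'$ orthogonal to $v$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, applied in the two $v$-coordinates, therefore gives

$$
\gamma/2\le\langle P,W_{e,v}\rangle\le H\sqrt{v^\top\Gamma v}.
$$

Let $\kappa=(\gamma/2H)^2$, and let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $\kappa$. Then $\dim V\le4D/\kappa$. The projection of $\theta$ onto $V^\perp$ has norm less than $\delta$, since otherwise its direction would violate the last display. Thus a $\delta$-net of the unit sphere of $V$ contains a vector $\theta_1$ within $3\delta$ of $\theta$. The net can be chosen with size bounded in terms of $\gamma$ alone.

**Selecting a direction.** Consider each unordered pair of net points $w,w'$ at distance at least $2\delta_0$. Write $w=ce+\lambda v$ and $w'=ce-\lambda v$, with $e,v$ orthonormal and $\lambda\ge\delta_0$. On fresh data, eliminate $w'$ if the sample mean of $yW'_{e,v}$ is positive, and eliminate $w$ otherwise.

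In each test involving $\theta_1$, Lemma 6.2 shows that the true mean favors $\theta_1$ by at least $\gamma/2$. By Hoeffding's inequality, $O_\gamma(1)$ comparisons make $\theta_1$ win all its tests with probability at least $0.99$. It then survives, and every survivor is within $2\delta_0$ of $\theta_1$, hence within $3\delta_0$ of $\theta$. Return a survivor. If there is none, or if $\|P\|>2$, return any unit vector.

**Confidence.** Make $r=O(\log(2/\zeta))$ independent runs. With probability at least $1-\zeta$, at least $90\%$ of the outputs are within $3\delta_0$ of $\theta$. Return their coordinatewise median $w$. In each coordinate, at least $0.4r$ of these accurate outputs are at least as far from $\theta$ as $w$ is. Summing squares over coordinates gives $0.4r\|w-\theta\|^2\le r(3\delta_0)^2$, so $\|w-\theta\|\le1/12$. Each run takes $d^{O_\gamma(1)}$ operations. ∎

### A.4 Proof of Lemma 6.4

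Write $t=\langle u,x\rangle$ and $t'=\langle u,x'\rangle$. Using an independent $g\sim N(0,1)$, form

$$
\xi=(1-h^2)t+h\sqrt{1-h^2}\,g .
$$

Given $s$, we have $\xi\sim N(0,1-h^2)$ and $t\mid\xi\sim N(\xi,h^2)$. By Bayes' rule, the law of $(x,U)$ given $(s,\xi)$ has density

$$
L(t,\xi)=h^{-1}\exp\Big(\frac{t^2}2-\frac{(t-\xi)^2}{2h^2}\Big)
$$

with respect to its law given $s$. Maximizing over $t$ shows that $L\le h^{-1}\exp\big(\xi^2/(2(1-h^2))\big)\le e^{\xi^2}/h$.

Choose $\tau$ with $\mathbb P(|g|>\tau)\le\gamma/2$. Keep the comparison with probability

$$
\mathbf 1\{|\xi|\le\tau\}\,he^{-\tau^2}L(t',\xi).
$$

Averaging over the second response gives $\mathbf 1\{|\xi|\le\tau\}he^{-\tau^2}$. The overall probability of keeping a comparison is thus at least $he^{-\tau^2}/2$.

Among kept comparisons, given $(s,\xi)$, the two responses are independent and both have density $L$. Take $(s,\xi)$ as the new prompt and $\tilde x=A^{-1}(x-\xi u)$ as the new feature vector. Then $\tilde x\sim N(0,I_d)$ given the new prompt.

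Put $\ell=\|A\theta\|\ge h$, and take $U/\ell$ as the new utility, which leaves the labels unchanged. We have

$$
\langle\theta,x\rangle=\xi\langle\theta,u\rangle+\ell\langle\tilde\theta,\tilde x\rangle .
$$

The first response of a kept pair has its original law conditioned on $|\xi|\le\tau$. It therefore satisfies $|U-b(s)-\langle\theta,x\rangle|\le\eta$ with probability at least $\frac12+\frac\gamma2$. Dividing by $\ell$ proves the claim. ∎

### A.5 Proof of Lemma 6.5

Subscripts $\parallel$ and $\perp$ denote the coordinate along $u$ and the component orthogonal to $u$. We have $\theta_\parallel\ge1-h^2/2\ge7/8$ and $\|A\theta\|\le\sqrt2h$, so $\tilde\theta_\parallel\ge0.6$. Rescale $w$ so that $\|w-\tilde\theta\|\le\delta$. Then $w_\parallel\ge1/2$, and

$$
\Big\|\frac{w_\perp}{w_\parallel}-\frac{\tilde\theta_\perp}{\tilde\theta_\parallel}\Big\|\le\frac{\delta}{w_\parallel}+\frac{\delta}{w_\parallel\tilde\theta_\parallel}\le6\delta .
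$$

The vectors $u^+$ and $\theta$ are the normalizations of $u+hw_\perp/w_\parallel$ and $u+h\tilde\theta_\perp/\tilde\theta_\parallel$. Normalization is $1$-Lipschitz on vectors of norm at least one. ∎

## B Proof of Theorem 4.6

**One stage.** Fix $u$ and $h\in(0,1]$ with $\beta h\ge1$. The filter (3) keeps a pair with probability $h$. Among kept pairs, $\tilde X=A^{-1}X$ is standard Gaussian.

Given either response, $\langle u,X\rangle$ is Gaussian with variance $1/2$. The conditional probability of keeping the pair is largest when the mean is zero, so it is at most

$$
\big(1+(h^{-2}-1)/2\big)^{-1/2}\le\sqrt2\,h .
$$

A kept pair therefore touches $E$ with probability at most $2\sqrt2\,\varepsilon$, however small $h$ is.

For a pair that avoids $E$, the conditional mean of $y$ is $\tanh(\beta\ell\langle\tilde\theta,\tilde X\rangle/\sqrt2)$, where $\ell=\|A\theta\|\ge h$. At $\beta=\infty$ read this as a sign. A standard Gaussian $g$ and an event $F$ of probability $O(\varepsilon)$ satisfy $\mathbb E[|g|\mathbf 1_F]=O(\varepsilon\sqrt{\log(1/\varepsilon)})$. Hence

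$$
\big\|\mathbb E[y\tilde X\mid\text{kept}]-c_h\tilde\theta\big\|\le C\varepsilon\sqrt{\log(1/\varepsilon)},\qquad c_h\ge\mathbb E[g\tanh(g/\sqrt2)]>0 .
$$

Every projection of $y\tilde X$ on a unit vector has the absolute value of a standard Gaussian. By sub-Gaussian concentration and a $1/2$-net of the sphere, the average of $m$ kept vectors is within $C\sqrt{(d+\log(1/\zeta'))/m}$ of its mean, with probability at least $1-\zeta'$.

**Schedule.** Let $C_1$ be a large absolute constant. If $n<C_1\bar d$ the theorem is trivial. Otherwise let $J$ be the largest integer with

$$
2^{-J}\ge\max\{1/\beta,\ C_1\bar d/n\}.
$$

For $j=0,\dots,J$, use $h_j=2^{-j}$ and $n_j=\lfloor n(J-j+1)2^{j-J}/4\rfloor$ fresh comparisons. These numbers sum to at most $n$. Put $\zeta_j=2^{j-J-2}\zeta$, so that $d+\log(1/\zeta_j)\le3(J-j+1)\bar d$.

By the Chernoff bound, stage $j$ keeps at least $(J-j+1)nh_J/16$ pairs, except with probability $\zeta_j$. Thus, with probability at least $1-\zeta$, every stage has

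$$
\|w/c_h-\tilde\theta\|\le\delta:=C\Big(\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{\bar d/(nh_J)}\Big).
$$

For small $\varepsilon_0$ and large $C_1$ we have $\delta\le1/12$. Stage $0$ ends with error at most $2\delta$. By Lemma 6.5 and induction, stage $j$ ends with error at most $6h_j\delta\le h_j/2$. Finally, $h_J\le2\max\{1/\beta,C_1\bar d/n\}$, so $6h_J\delta$ satisfies the stated bound. ∎

## C Proof of Theorem 4.7

Write $p_0=p_{f_0}$ and $p^*=p_{f^*}$. Let $I$ indicate that the pair touches $E$. Taking $q=\mathbf 1_E$ shows that $\|I\|_M\le\varepsilon$. By (4), every $T\in\mathcal T$ has $\mathbb E[|T|I]\le\varepsilon$. Splitting according to $I$ gives

$$
\big|\mathbb E[T(Y-p_0)]\big|\le\varepsilon+Mk/n\le2\varepsilon,\qquad
\mathbb E[T^2(Y-p_0)^2]\le M\varepsilon+M^2(\nu+k/n).
$$

Since $M=\varepsilon/\rho$, the second bound times $\bar k/n$ is at most $2\varepsilon^2$. Also $M\bar k/n\le\varepsilon$. Bernstein's inequality and a union bound over the at most $e^{2k}$ tests show that, with probability at least $1-\zeta/2$,

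$$
\max_{T\in\mathcal T}\big|\mathbb E_n[T(Y-p_0)]\big|\le C\varepsilon .
$$

By (5), the same bound holds with $p_{\hat f}$ in place of $p_0$.

For $f\in\mathcal N$, let $T$ be the test of $D=p_f-p_0$. The variable $TD$ is bounded by $M$, has mean $\|D\|_M$, and has second moment at most $M\|D\|_M$. Bernstein's inequality gives, for all $f$ simultaneously with probability at least $1-\zeta/2$,

$$
\mathbb E_n[TD]\ge\|D\|_M-C\sqrt{\varepsilon\|D\|_M}-C\varepsilon .
$$

For $f=\hat f$ the left side is at most $2C\varepsilon$, so $\|p_{\hat f}-p_0\|_M=O(\varepsilon)$. Since $\|p_0-p^*\|_M\le Mk/n\le\varepsilon$, we obtain $\|p_{\hat f}-p^*\|_M=O(\varepsilon)$.

Choose $q$ attaining the infimum to within $\varepsilon$, and let $R=(|p_{\hat f}-p^*|-q(z)-q(z'))_+$. Then $\mathbb Eq=O(\varepsilon)$ and $\mathbb ER=O(\varepsilon/M)=O(\rho)$. ∎

## D Proof of Proposition 4.8

Write $\Delta=x-x'$.

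**Part 1.** Take unit vectors $\theta_\pm=c_0e\pm\alpha v$, with $e,v$ orthonormal and $\alpha$ a small multiple of $\varepsilon$. Generate both labels as $\operatorname{sign}(\langle\theta_\pm,\Delta\rangle+Z/\beta)$ with the same logistic variable $Z$. They differ only if

$$
|c_0\langle e,\Delta\rangle+Z/\beta|\le\alpha|\langle v,\Delta\rangle| .
$$

This event has probability $O(\alpha)\le\varepsilon$. The adversary can therefore turn one model into the other, and the error is at least $\alpha$ with probability at least $1/2$ under one of them.

**Part 2.** We may assume $\beta<\infty$. Take unit vectors with $\theta_+-\theta_-=(2\varepsilon/\beta)v$, where $\|v\|=1$. Let a response be $(x,i)$, with $i$ uniform on $\{1,\dots,N\}$ and independent of $x$. Draw independent uniform variables $\omega_1,\dots,\omega_N\in[0,1]$, and set

$$
E=\{(x,i):\omega_i\le\varepsilon|\langle v,x\rangle|\}.
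$$

As $N\to\infty$, with probability tending to one, $\mu(E)\le\varepsilon$ and all $2n$ sampled indices are distinct.

Given distinct indices and the features, the pairs touch $E$ independently. Each does so with a probability $q=q(x,x')$ satisfying

$$
q\ge\min\big\{1,\ \varepsilon\max(|\langle v,x\rangle|,|\langle v,x'\rangle|)\big\}\ge|p_+-p_-| .
$$

Here $p_\pm=\sigma(\beta\langle\theta_\pm,\Delta\rangle)$, and we used $\sigma'\le1/4$. We can therefore choose label probabilities $\pi_\pm(x,x')\in[0,1]$ for touched pairs such that

$$
(1-q)p_++q\pi_+=(1-q)p_-+q\pi_- .
$$

For large $N$, the two data distributions, averaged over regions with $\mu(E)\le\varepsilon$, are within total variation $1/3$. The claim follows because $\theta_+$ and $\theta_-$ are $2\varepsilon/\beta$ apart.

**Part 3.** After minimizing over $\delta$, the loss has derivative $-k(t)$ in the margin $t$, where $k(t)=\min\{\sigma(-t),\lambda\}$. Let $\psi=\|w/\|w\|-\theta\|$, and let $v'$ be the component of $v$ orthogonal to $w$. Then $\|v-v'\|\le\psi$. Put

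$$
y_w=\operatorname{sign}\langle w,\Delta\rangle,\qquad y_\theta=\operatorname{sign}\langle\theta,\Delta\rangle,\qquad y_r=\operatorname{sign}(r^*(z)-r^*(z')).
$$

Stationarity gives $\mathbb E[k(y\langle w,\Delta\rangle)\,y\,\langle v',\Delta\rangle]=0$. The same identity holds with $y_w$ in place of $y$, because $\langle v',\Delta\rangle$ is centered and independent of $\langle w,\Delta\rangle$. Subtracting gives

$$
\mathbb E\big[\Omega\,(y-y_w)\langle v',\Delta\rangle\big]=0,\qquad
\Omega=k(\langle w,\Delta\rangle)+k(-\langle w,\Delta\rangle)\in[\lambda/2,2\lambda].
$$

Split $y-y_w=(y-y_r)+(y_r-y_\theta)+(y_\theta-y_w)$.

The first term contributes $O(\lambda/\beta)$. Indeed, $\mathbb P(y\ne y_r\mid z,z')\le e^{-\beta|r^*(z)-r^*(z')|}$, and the reward difference equals $\langle\theta,\Delta\rangle$ plus one of $-1,0,1$.

The third term is supported on a double wedge of angle $O(\psi)$. In polar coordinates it contributes $O(\lambda\psi)$.

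In the second term, replace $v'$ by $v$ at a cost of $O(\lambda\psi)$. The product $(y_r-y_\theta)\langle v,\Delta\rangle$ is nonnegative. Since $t_\varepsilon\ge0$, it is at least $2$ on the event

$$
\langle v,x\rangle>t_\varepsilon,\qquad\langle v,x'\rangle\le-1,\qquad-1<\langle\theta,\Delta\rangle<0 .
$$

This event has probability at least a constant times $\varepsilon$. Combining the three terms gives $c'\lambda\varepsilon\le C'\lambda(\psi+1/\beta)$, which proves the claim. ∎
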